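# Learning from Incomplete Data with Signed Imputations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a decision function for complete examples can be learned from sources that each record only some attributes. The data distribution is arbitrary on a countable domain of *order* $k$: a finitely supported distribution of any $k+1$ attributes is determined by its $k$-attribute marginals. Sparse and low-rank data have low order. For a known domain, and sources drawn independently of the data with known frequencies, we find an exact threshold. If every $2k$ attributes are recorded together by some source, every VC class is learnable at the agnostic complete-data rate, up to a factor that depends only on $k$ and the sources. No complete example is needed. Otherwise there is a domain of order $k$ on which no sample size suffices to choose between two classifiers. The proof replaces each training example by one complete example with a sign. We extend the method to unknown domains from families of bounded capacity and, under stronger conditions, to known missingness mechanisms that depend on the data.

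## 1. Introduction

Training sets are often pooled from sources that record different attributes, although the decision function will be applied to complete examples. Dick, Haider and Scheffer (2008) meet this situation in spam filtering. To avoid committing to a model of the missing values, they optimize over their distribution, and they prove that $n+2$ imputations suffice to minimize the training criterion on $n$ examples. This leaves the statistical question open. Which collections of sources allow one to learn, for general losses and kernels, without a distributional model?

Earlier work falls into three groups, according to what it restricts.

The first group restricts the *distribution*, through a parametric model (Smola et al., 2005) or a regularizer (Dick et al., 2008). These methods come without a distribution-free guarantee on the true risk.

The second group restricts the *learning task*. Choudhury et al. (2026), for instance, treat logistic regression without a model of the covariates. This route has firm limits. A cap on the number of observed attributes can make linear classification inconsistent (Bullins et al., 2016). Even under independent deletions at a fixed rate, halfspaces of margin $\gamma$ in $d$ dimensions require $\exp(\Theta(\min\{d,\gamma^{-1/2}\}))$ examples (Kou et al., 2026).

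The third group restricts the *support*. Hazan et al. (2015) assume a subspace in which each example can be reconstructed from its observed part. Sparse population recovery allows ambiguous examples, but its bounds grow with the size of the support and assume independent corruptions (Wigderson & Yehudayoff, 2012; Lovett & Zhang, 2015).

We also restrict the support, but only through an identifiability condition. The support may be infinite, individual examples may be ambiguous, and no incoherence or condition number appears. Our results are as follows.

1. **A threshold for sources** (Theorems 1 and 2). Let the domain be known and of order $k$, and let sources be drawn independently of the data with known frequencies. Recording every $k$ attributes together identifies finitely supported distributions. Learning with a uniform sample size on all such domains is possible exactly when every $2k$ attributes are recorded together.
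2. **Known mechanisms that depend on the data** (Theorem 3). On domains of bounded Littlestone dimension, it suffices that each small set of attributes is observed with probability bounded away from zero. On binary domains of bounded order, probability above $1/2$ suffices, and $1/2$ cannot be lowered.
3. **Unknown domains** (Theorem 4). For patterns independent of the data, the domain can be learned from the incomplete examples if it belongs to a family of bounded capacity. Unions of a bounded number of low-dimensional subspaces form such a family.

For an illustration, take $M$ equally frequent sources, each lacking a different one of $M$ groups of attributes. Identification holds once $M\ge k+1$. Uniform learning on all domains of order $k$ is possible exactly when $M\ge 2k+1$. The complete-data risk bound then grows only by the factor $M/(M-2k)$, however many attributes there are.

Section 2 fixes the setting and Section 3 derives the learning criterion. Section 4 constructs the imputations and proves the threshold. Section 5 treats mechanisms that depend on the data. Section 6 gives example domains and learners, and Section 7 concludes.

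## 2. Problem Setting

Examples $(x,y)$ are drawn iid from an arbitrary distribution $P$. The row $x$ has $d$ attributes and lies in a nonempty *domain* $X$. Attribute values and targets range over countable sets, such as the rationals. For $S\subseteq[d]$, we write $x_S$ and $X_S$ for projections onto $S$. For a signed measure $\mu$, we write $\mu_S$ for its marginal and $\|\mu\|$ for the sum of its absolute values.

The learner sees $(S,x_S,y)$, where $S$ is the *pattern* of observed attributes. Except in Section 5, $S$ is independent of $(x,y)$ and has a known law. A *source* is a pattern of positive probability. The *coverage* of order $j$ is
$$\rho_j=\min_{|T|\le j}\Pr[T\subseteq S].$$
Two attributes belong to the same *block* if every source records both or neither. With $M$ sources, the number $b$ of blocks is at most $\min\{d,2^M\}$.

The goal is to minimize the risk $R(f)=\mathbb E\,\ell(y,f(x))$ on complete examples over a class $\mathcal F$. Losses lie in $[0,1]$ unless stated otherwise. Let
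$$\mathfrak R_n=\sup_{(x_i,y_i)_{i\le n}}\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\varepsilon_i\,\ell(y_i,f(x_i)),$$
where the $\varepsilon_i$ are independent fair signs. On complete data, empirical risk minimization has expected excess risk at most $2\mathfrak R_n$. For the zero-one loss and VC dimension $V$, one has $\mathfrak R_n=O(\sqrt{V/n})$ (see Bartlett & Mendelson, 2002).

**Definition 1 (Order).** *A domain $X$ has order at most $k$ if, for every set $T$ of $k+1$ attributes, the only finitely supported signed measure on $X_T$ whose $k$-attribute marginals all vanish is zero.*

For binary attributes, such a measure is a multiple of the parity function on $\{0,1\}^T$. The order is then the VC dimension of $X$, with rows viewed as subsets of $[d]$. The order concerns the domain only and places no restriction on $\mathcal F$.

## 3. Learning from One Signed Imputation

**Definition 2 (Signed imputation).** *A signed imputation of efficiency $\theta>0$ is a randomized map from $(S,x_S)$ to $(\hat x,\sigma)\in X\times\{-1,0,1\}$ such that*
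$$\mathbb E[\sigma\,g(\hat x)\mid x]=\theta\,g(x)\tag{1}$$
*for every $x\in X$ and every bounded function $g$.*

The expectation is over the pattern and the map's own randomness. The value $\sigma=0$ discards the example, and $\hat x$ may alter observed values. The map does not depend on $P$, $\ell$ or $\mathcal F$.

Negative signs are essential. Let $X=\{0,e_1,\dots,e_d\}$, and let each attribute be observed independently with probability $p<1$. Every incomplete observation of $0$ could also come from some $e_i$. If $\sigma\ge0$, Equation 1 forbids such an observation to produce $(\hat x,\sigma)=(0,1)$. Hence $\theta\le p^d$. This domain has order one, and Theorem 1 will give $\theta=p^2$.

**Optimization Problem 1 (Learning with signed imputations).** *Impute each of $n$ examples independently. Over $f\in\mathcal F$, minimize*
$$\hat R(f)=\frac1{\theta n}\sum_{i=1}^n\sigma_i\,\ell(y_i,f(\hat x_i)).$$

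We assume that a minimizer $\hat f$ exists. Otherwise the optimization error is added to the bounds.

**Lemma 1.** $\mathbb E R(\hat f)-\inf_{\mathcal F}R\le2\mathfrak R_n/\theta$.

*Proof.* Conditioning on $(x,y)$ and using Equation 1 gives $\mathbb E\hat R(f)=R(f)$. The expected excess risk is therefore at most $\mathbb E\sup_f(R(f)-\hat R(f))$. By symmetrization, this is at most
$$\frac2\theta\,\mathbb E\sup_f\frac1n\sum_i\varepsilon_i\sigma_i\,\ell(y_i,f(\hat x_i)).$$
The contraction principle removes the factors $\sigma_i\in[-1,1]$. □

Our lower bounds use signed measures that the observations almost cancel. Define
$$(O\mu)(S,u)=\sum_{x:\,x_S=u}\mu(x)\Pr[S\mid x].$$

**Lemma 2.** *Let $\mu$ be finitely supported on $X$, with $\|\mu\|=1$ and $\|O\mu\|\le\tau$. Let $s:X\to\{\pm1\}$ agree with the sign of $\mu$ on its support. Then every signed imputation has efficiency at most $\tau$. Moreover, every learner given $n$ examples has expected error at least $(1-n\tau)/2$ on one of the two problems $x\sim|\mu|$, $y=\pm s(x)$.*

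*Proof.* Put $G(S,u)=\mathbb E[\sigma s(\hat x)\mid S,u]\in[-1,1]$. Equation 1 gives
$$\theta=\theta\sum_x\mu(x)s(x)=\sum_{S,u}(O\mu)(S,u)\,G(S,u)\le\tau.$$
The probabilities of $(S,u,y)$ in the two problems differ by $y\,(O\mu)(S,u)$. The laws of the two samples are thus within total variation $n\tau$. The two errors of any fixed classifier sum to one, so the learner's two expected errors sum to at least $1-n\tau$. □

## 4. Constructing the Imputations

We first show that single missing values can be predicted with few mistakes. We then fill in all values one at a time and cancel the mistakes in expectation. Throughout this section, $1\le k\le d/2$.

### 4.1. Imputing a Single Value

The two lemmas of this subsection adapt known arguments. We view rows as hypotheses and attributes as test points, and use the one-inclusion predictor of Haussler et al. (1994). The spanning property goes back to Frankl and Pach (1983) in the binary case. The dimension count is due to Pabbaraju (2026), who builds on a multiclass spanning lemma of Hanneke and coauthors.

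**Lemma 3.** *Let $X$ have order at most $k$, and let $W\subseteq X_S$ be finite. A signed measure on $W$ whose marginals on at most $k$ attributes all vanish is zero. Equivalently, the functions of at most $k$ attributes span all functions on $W$.*

*Proof.* Suppose that $\mu\ne0$ is such a measure. Choose a minimal $U\subseteq S$ with $\mu_U\ne0$, so that $|U|\ge k+1$. Choose $u$ with $\mu_U(u)\ne0$, and $T\subseteq U$ of size $k+1$. The measure $v\mapsto\mu_U(v,u_{U\setminus T})$ on $X_T$ is nonzero. Summing out any $i\in T$ gives values of $\mu_{U\setminus i}$, which is zero. This contradicts Definition 1. The second statement follows by taking orthogonal complements. □

In particular, $\rho_k>0$ identifies every finitely supported distribution on $X$ among all such distributions. Also, merging attributes into blocks does not increase the order, because $k$ attributes meet at most $k$ blocks.

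**Lemma 4.** *Let $X$ have order at most $k$. For every $S$ there are maps $A_{S,i}:X_{S\setminus i}\to X_S$, $i\in S$, that fill in attribute $i$ and have the following property. For every $u\in X_S$, at most $k$ indices $i$ satisfy $A_{S,i}(u_{S\setminus i})\ne u$.*

We call these indices the *mistakes* at $u$.

*Proof.* Let $W\subseteq X_S$ be finite. By Lemma 3, the functions on $W$ have a basis whose members each involve at most $k$ attributes. The members that do not involve $i$ are linearly independent functions on $W_{S\setminus i}$. Hence at least $|W|-|W_{S\setminus i}|$ members involve $i$, and
$$\sum_{i\in S}\big(|W|-|W_{S\setminus i}|\big)\le k|W|.\tag{2}$$

A *line* in direction $i$ is a maximal subset whose members agree outside $i$. We seek sets $E(u)\subseteq S$ of size at most $k$ such that each line in direction $i$ has at most one member with $i\notin E(u)$.

For finite $W$, this is a flow problem. Each line $e$ must send $|e|-1$ units to its members, at most one to each, and each member may receive at most $k$ units. By the max-flow min-cut theorem, an integral solution exists if
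$$\sum_e\big(|e\cap W'|-1\big)_+\le k|W'|\qquad\text{for all }W'\subseteq W.$$
This is Inequality 2 for $W'$. Let $E(u)$ consist of the directions from which $u$ receives a unit.

Each $E(u)$ has finitely many possible values, and each constraint can be checked on pairs of rows. Compactness therefore gives such sets on all of $X_S$. On each line in direction $i$, let $A_{S,i}$ select the member with $i\notin E(u)$, or any member if there is none. All mistakes at $u$ then lie in $E(u)$. □

### 4.2. Iterative Imputation Algorithm

Algorithm 1 follows each prediction with a random number of corrections. Each correction flips the sign.

---

**Algorithm 1** Signed imputation

*Input:* pattern $S$ and values $u=x_S$.

If $|S|<2k$, discard the example. Otherwise set $\sigma\leftarrow1$.

**while** $S\ne[d]$ **do**

1. Draw $i\notin S$ uniformly. Set $S\leftarrow S\cup\{i\}$ and $u\leftarrow A_{S,i}(u)$.
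2. Set $\beta\leftarrow k/(|S|-k)$. Draw $N\ge0$ with $\Pr[N=j]=(1-\beta)\beta^j$.
3. Repeat $N$ times: Flip $\sigma$. Select each mistake at the current $u$ with probability $1/k$, and none with the remaining probability. If $i'$ is selected, set $u\leftarrow A_{S,i'}(u_{S\setminus i'})$.

**end while**

*Output:* $(u,\sigma)$.

---

Sampling a random term of a series to remove bias is a known device (see Cesa-Bianchi et al., 2010). So is sampling from the signed inverse of a channel (Temme et al., 2017). What matters here is that the costs of the successive inversions telescope.

**Theorem 1.** *Let $X$ be a known domain of order at most $k$, and let $\rho_{2k}>0$.*

*(a) If the law of $S$ is invariant under permutations of the blocks, there is a signed imputation of efficiency $\rho_{2k}$.*

*(b) For every law of $S$, there is one of efficiency $\rho_{2k}/\binom b{2k}$, where the binomial coefficient is read as $1$ if $b<2k$.*

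*Proof.* If $b\le2k$, an example is complete with probability $\rho_{2k}$, and we keep just the complete examples. Otherwise we treat each block as one attribute, so we may assume $b=d$.

Fix $x\in X$ and start Algorithm 1 from a uniformly random set of size $j\ge2k$. We claim that, once the set has grown to size $l$ and the corrections are done,
$$\mathbb E[\sigma\,g(S,u)]=\theta_l\operatorname*{avg}_{|U|=l}g(U,x_U),\qquad\theta_l=\prod_{m=j+1}^l\Big(1-\frac{2k}m\Big),\tag{3}$$
for every bounded $g$. This is immediate for $l=j$.

Let $|U|=l>j$, so that $\beta=k/(l-k)<1$. Consider three operators on bounded functions on $X_U$. Let $B_U$ be the Markov operator of one correction, without its sign. Steps 2 and 3, with their signs, act as
$$C_U=(1-\beta)\sum_{m\ge0}(-\beta B_U)^m=(1-\beta)(I+\beta B_U)^{-1}.$$
Let $D_U$ delete a uniformly chosen attribute and predict it again:
$$(D_Uh)(u)=\frac1l\sum_{i\in U}h\big(A_{U,i}(u_{U\setminus i})\big).$$
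Each mistake is selected with probability $1/l$ under $D_U$ and with probability $1/k$ under $B_U$. Otherwise both operators leave $u$ unchanged. Hence
$$D_U=\Big(1-\frac kl\Big)I+\frac klB_U=\Big(1-\frac kl\Big)(I+\beta B_U),$$
and therefore
$$D_UC_U=\Big(1-\frac kl\Big)(1-\beta)\,I=\Big(1-\frac{2k}l\Big)I.\tag{4}$$

Now apply Equation 3 at size $l-1$ to the function
$$g'(U',v)=\operatorname*{avg}_{i\notin U'}\big(C_{U'\cup i}\,g(U'\cup i,\cdot)\big)\big(A_{U'\cup i,i}(v)\big).$$
This is the signed expectation of $g$ after one more iteration from state $(U',v)$. Choosing $U'$ and then $i\notin U'$ uniformly is the same as choosing $U=U'\cup i$ and then $i\in U$ uniformly. The result is thus
$$\theta_{l-1}\operatorname*{avg}_{|U|=l}\big(D_UC_U\,g(U,\cdot)\big)(x_U),$$
and Equation 4 completes the induction.

At $l=d$, Equation 3 is Equation 1 with efficiency
$$\theta_d=\binom j{2k}\Big/\binom d{2k}.\tag{5}$$

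For (a), the pattern is uniform given its size. The right side of Equation 5 is the probability that a uniform $j$-set contains a given $2k$-set. It is zero for $j<2k$, where we discard. Averaging over $j$ gives $\rho_{2k}$.

For (b), draw a uniform $2k$-set $T$. If $T\subseteq S$, accept with probability $\rho_{2k}/\Pr[T\subseteq S]$. In all other cases, discard. Acceptance has probability $\rho_{2k}$, and an accepted $T$ is uniform and independent of $x$. Run Algorithm 1 on $(T,x_T)$ and use Equation 5 with $j=2k$. □

If attributes are observed independently with probability $p$, the efficiency is $p^{2k}$. For the $M>2k$ sources of the introduction, it is $1-2k/M$.

The expected number of corrections is at most $\sum_{l=2k+1}^d k/(l-2k)\le k(1+\ln d)$. Algorithm 1 therefore evaluates the maps of Lemma 4 $O(kd\log d)$ times in expectation. For an explicitly listed finite domain, each evaluation takes polynomial time.

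### 4.3. The Coverage Threshold

**Theorem 2.** *Fix any law of $S$.*

*(a) If $\rho_{2k}>0$, then on every known domain of order at most $k$, and for every $P$, $\mathcal F$ and $\ell$,*
$$\mathbb ER(\hat f)-\inf_{\mathcal F}R\le\frac{2\binom b{2k}}{\rho_{2k}}\,\mathfrak R_n,$$
*with the convention of Theorem 1. The binomial factor can be dropped in the case of Theorem 1(a).*

*(b) There is a domain of order at most $k$ on which no signed imputation has efficiency above $\rho_{2k}$. It carries a class of two classifiers for which every learner has worst-case expected error at least $(1-n\rho_{2k})/2$, taken over finitely supported distributions with noise-free labels.*

*Hence all VC classes are learnable on all domains of order at most $k$ if and only if every $2k$ attributes are recorded together by some source.*

*Proof.* Part (a) combines Lemma 1 and Theorem 1.

For (b), let $Z=\{(a,a),(a,a+1):a\in\mathbb Z\}$. Its rows are the edges of an infinite path whose vertices are the attribute values. A finitely supported measure on these edges with zero sum at every vertex is zero, so $Z$ has order one.

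Let $T$ be a least covered set of $2k$ attributes. Place $Z^k$ on $T$ and make all other attributes constant. A finite subset of any projection of this domain lies in a product of $k$ finite sets. On each factor, functions of one attribute span all functions. On the product, functions of $k$ attributes therefore do so, and the order is at most $k$.

Let $\nu$ put mass $1/(2m)$ on $(a,a)$ and mass $-1/(2m)$ on $(a,a+1)$, for $1\le a\le m$. Its first marginal is zero and its second has norm $1/m$. The product $\mu=\nu^{\otimes k}$ has norm one, and $\|\mu_S\|\le1/m$ unless $T\subseteq S$. Hence $\|O\mu\|\le\rho_{2k}+1/m$. The sign $s$ of $\mu$ is the parity of the number of factors of the form $(a,a+1)$, which does not depend on $m$. Apply Lemma 2 to the class $\{s,-s\}$ and let $m\to\infty$. □

The efficiency in Theorem 1(a) is thus exactly optimal. If $\rho_k>0$ but $\rho_{2k}=0$, the distributions in (b) are identified, yet no sample size works for all of them. Long alternating paths are a classical obstacle to writing a function as a sum of functions of fewer variables (Diliberto & Straus, 1951). Theorem 2 shows that their products are the worst obstacle at every order.

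## 5. Patterns that Depend on the Data

We now allow any known mechanism $\Pr[S\mid x]$. As in Dick et al. (2008), we require only that $S$ and $y$ be independent given $x$. Coverage becomes
$$\rho_j=\inf_{x\in X}\min_{|T|\le j}\Pr[T\subseteq S\mid x].$$
Lemmas 1 and 2 hold unchanged.

We need a second measure of complexity. A *slice* of a set of rows fixes the value of one attribute. Every nonempty set has *depth* at least $0$. It has depth at least $r+1$ if two different slices along the same attribute both have depth at least $r$. This is the multiclass Littlestone dimension (Daniely et al., 2015). The *$j$-hull* of $X$ is
$$X^{[j]}=\{x:\ x_T\in X_T\text{ for all }|T|\le j\}\supseteq X.$$

**Theorem 3.**

*(a) Let $X\subseteq X_0^{[L+1]}$, where $X_0$ has depth at most $L$; for instance, $X=X_0$. If $\rho_L>0$, there is a signed imputation of efficiency $\rho_L^{L+1}$.*

*(b) Let $X\subseteq\{0,1\}^d$ have order at most $k$, and let $t=40k^2$. If $\rho_t>1/2$, there is a signed imputation of efficiency $2\rho_t-1$.*

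*(c) For all $t$ and $\epsilon>0$, there are a binary domain of order at most $2$ and a mechanism with $\rho_t\ge1/2-\epsilon$ for which the conclusions of Lemma 2 hold with $\tau=\epsilon$. In this mechanism, $\Pr[S\mid x]$ depends only on $(S,x_S)$.*

The bounds in (a) and (b) do not depend on the number of sources. The levels used in (a) follow the partial identification method of Wigderson and Yehudayoff (2012).

*Proof.* For (a) and (b), we give every row a set $T(x)$ and an integer level $\lambda(x)$ such that
$$z\in X,\quad z\ne x,\quad z_{T(x)}=x_{T(x)}\quad\Longrightarrow\quad\lambda(z)<\lambda(x).\tag{6}$$

In case (a), let $r(x,T)$ be the depth of $\{z\in X_0:z_T=x_T\}$. This set is nonempty for $|T|\le L+1$. Call $T$ *admissible* for $x$ if $|T|\le L$ and $r(x,T)+|T|\le L$. The empty set is admissible. Let $T(x)$ minimize $r(x,T)$ over admissible sets, and let $\lambda(x)\in\{0,\dots,L\}$ be the minimum.

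Suppose that $z$ agrees with $x$ on $T=T(x)$ but differs at $i$. By the definition of depth, one of $r(x,T\cup i)$ and $r(z,T\cup i)$ is below $\lambda(x)$, and $T\cup i$ is admissible for that row. By minimality, that row is not $x$. This proves Implication 6.

In case (b), we use the theorem of Hu et al. (2017): every nonempty finite binary class of VC dimension at most $k$ has a member that is distinguished from all others by at most $40k^2$ coordinates. Remove such members one at a time. Let $T(x)$ be the distinguishing set and $\lambda(x)$ the time of removal. Then Implication 6 holds.

In both cases, map an observation $(S,u)$ to the row $z\in X$ with $z_S=u$ and $T(z)\subseteq S$. By Implication 6 there is at most one such row. Discard the example if there is none. Let $Q(x,z)$ be the probability that true row $x$ is mapped to $z$. Write $Q=\Delta+N$, where $\Delta$ is the diagonal part, and let $\rho$ be the relevant coverage. Then:

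- $\Delta(x,x)=\Pr[T(x)\subseteq S\mid x]\ge\rho$;
- each row of $N$ sums to at most $1-\rho$;
- $N(x,z)>0$ implies $\lambda(z)>\lambda(x)$.

Consider the series $Q^{-1}=\sum_{j\ge0}(-\Delta^{-1}N)^j\Delta^{-1}$. Its $j$th term has absolute row sums at most $\rho^{-1}((1-\rho)/\rho)^j$. In case (a), terms with $j>L$ vanish, and the total is at most $\rho^{-(L+1)}$. In case (b), the total is at most $1/(2\rho-1)$.

For the claimed $\theta$, the rows of $\theta Q^{-1}$ thus have absolute sum at most one. Given $z$, output $\hat x$ with probability $\theta|Q^{-1}(z,\hat x)|$ and with the sign of this entry. Discard with the remaining probability. Equation 1 follows from $QQ^{-1}=I$.

For (c), choose integers $r\ge\max\{3,t/(2\epsilon)\}$ and $H\ge1/\epsilon$. Take a finite $r$-regular graph of girth above $20H$ (Erdős & Sachs, 1963). The attributes are its vertices. The rows are the indicators of the balls $B(v,h)$ with $0\le h\le H$. By the girth condition, all distances below can be computed in a tree. In particular, $B(v,h)\subseteq B(w,h')$ if and only if $\operatorname{dist}(v,w)\le h'-h$.

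To bound the order, take three vertices in a common ball and let $c$ be their median. The path from the center of a ball that contains the two vertices farthest from $c$ passes through $c$ on its way to at least one of them. That ball therefore contains the third vertex as well. No three attributes are shattered.

Call $\{B(v,h),B(w,h+1)\}$ a *pair* if $v$ and $w$ are adjacent and $h<H$. The observation of a pair hides exactly the attributes in $B(w,h+1)\setminus B(v,h)$. By the containment rule, only the two rows of the pair are consistent with it. Each row produces the observation of each of its pairs with probability $1/(2r)$. Rows of radius $0$ or $H$ have only $r$ pairs, and they are observed completely with the remaining probability $1/2$. Thus $\Pr[S\mid x]$ depends only on $(S,x_S)$.

For $h<H$, the $r$ sets hidden by the pairs that enlarge $B(v,h)$ lie in different branches at $v$. They are disjoint, so $t$ attributes meet at most $t$ of them. Together with the complete observations at radius $H$, this gives $\rho_t\ge(r-t)/(2r)\ge1/2-\epsilon$.

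Finally, let $\mu$ be the uniform distribution on rows, multiplied by $(-1)^h$. Every pair cancels in $O\mu$. Only the complete observations remain, so $\|O\mu\|=1/(H+1)\le\epsilon$. □

## 6. Example Domains and Learners

### 6.1. Domains of Low Order

Order never exceeds depth. Indeed, suppose that a nonzero measure on $j$ attributes vanishes whenever one attribute is summed out. It has two nonzero slices along the first attribute, and each has the same property on $j-1$ attributes. By induction, its support has depth at least $j$.

*Unions of subspaces.* A union of $m$ affine subspaces of $\mathbb Q^d$, each of dimension at most $s$, has depth at most $\lfloor s+\log_2m\rfloor$. To see this, sum $2^{\dim}$ over the pieces. On a given piece, an attribute is either constant or its slices lose one dimension. The sums of two different slices therefore total at most the original sum. A nonempty set has sum at least one, so $2^{\text{depth}}\le m2^s$. This covers finite sets, low-rank data, and the outputs of piecewise affine generators.

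*Sparse data.* The rows with at most $s$ nonzero entries have depth at most $s$. Of two different slices, one uses up a nonzero entry.

*One-bit data.* The sign vectors of an $s$-dimensional linear subspace have order at most $s$, the VC dimension of homogeneous halfspaces in $\mathbb R^s$.

### 6.2. Two Standard Learners

*Classification.* Let $y\in\{\pm1\}$, and replace $\sigma=0$ by a fair random sign. This preserves Equation 1. Train on the ordinary, unweighted examples $(\hat x,\sigma y)$. Since
$$\mathbf 1[f(\hat x)\ne\sigma y]=\sigma\,\mathbf 1[f(\hat x)\ne y]+\frac{1-\sigma}2,$$
every classifier satisfies
$$\Pr[f(\hat x)\ne\sigma y]=\theta\Pr[f(x)\ne y]+\frac{1-\theta}2.$$
Any agnostic learner can thus be used without modification. Excess error $\theta\epsilon$ on the imputed distribution is excess error $\epsilon$ on complete examples.

*Kernel machines.* Let $K$ be any kernel with $K(x,x)\le1$. Let the loss be convex and $G$-Lipschitz with finite risk, not necessarily bounded by one. Let $\mathcal F$ be the ball of radius $B$ in the Hilbert space of $K$. By Equation 1,
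$$\theta^{-1}\sigma\,\ell'(y,f(\hat x))\,K(\hat x,\cdot)$$
is an unbiased subgradient of the true, convex risk, and its norm is at most $G/\theta$. One pass of projected stochastic gradient descent with averaging has expected excess risk at most $BG/(\theta\sqrt n)$ (Nemirovski et al., 2009). This includes the hinge loss of the support vector machine.

### 6.3. Learning the Domain

We return to patterns that are independent of the data. Let $\mathfrak X$ be a family of candidate domains. Its *capacity* $v$ is the VC dimension of the sets $\{(S,u):u\in X_S\}$, $X\in\mathfrak X$.

The learner draws $2n$ examples, $n\ge2$. It picks any $\hat X\in\mathfrak X$ that contains a completion of each of the first $n$ rows, and it *rejects* if there is none. It then solves Optimization Problem 1 on the other $n$ examples, with a signed imputation for the hull $\hat X^{[j]}$. Observations with no completion in the hull are discarded.

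**Theorem 4.** *Let $\rho_j>0$, and suppose that the $j$-hull of every member of $\mathfrak X$ has a signed imputation of efficiency $\theta$. For every $P$, with probability at least $1-\delta$ over the first $n$ examples, the learner either rejects or achieves*
$$\mathbb ER(\hat f)-\inf_{\mathcal F}R\le\frac{2\mathfrak R_n}\theta+\frac{C\big((v+1)\log n+\log(1/\delta)\big)}{\theta\rho_j\,n}.$$
*The expectation is over the second stage, and $C$ is an absolute constant. If the rows lie in a member of $\mathfrak X$, the learner never rejects.*

*Proof.* By the bound for consistent hypotheses of Blumer et al. (1989), with probability at least $1-\delta$ every consistent $\hat X$ satisfies
$$\Pr[x_S\notin\hat X_S]\le\eta=O\Big(\frac{(v+1)\log n+\log(1/\delta)}n\Big).$$
A row outside the hull has a set $T$ of at most $j$ attributes with $x_T\notin\hat X_T$. This set is observed with probability at least $\rho_j$. Hence $\alpha=\Pr[x\notin\hat X^{[j]}]\le\eta/\rho_j$.

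Let $\tilde R(f)=\mathbb E\hat R(f)$. Equation 1 holds inside the hull, so $|\tilde R(f)-R(f)|\le2\alpha/\theta$ for all $f$. The proof of Lemma 1 bounds the expected excess of $\tilde R$ by $2\mathfrak R_n/\theta$. Passing from $\tilde R$ to $R$ adds at most $4\alpha/\theta$. The last claim holds because the true domain is consistent with every sample. □

Thus the guarantee does not rest on trusting the family. Two cases illustrate the theorem.

*Only the order is known.* A domain and its $(k+1)$-hull have the same projections onto $k+1$ attributes. Theorem 1 therefore applies to the hull, with $j=k+1$. Suppose that each attribute takes at most $q$ values, and let $\mathfrak X$ consist of the hulls of all domains of order at most $k$. Each is determined by a subset of at most $(dq)^{k+1}$ partial rows, so $v\le(dq)^{k+1}$. For fixed $k$, every class of VC dimension $V$ is learnable to excess error $\epsilon$ from a sample of size polynomial in $d$, $q$, $V$, $1/\rho_{2k}$ and $1/\epsilon$.

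*An unknown union of subspaces.* Let the rows lie on $m$ unknown affine subspaces of dimension at most $s\ge1$, and put $L=\lfloor s+\log_2m\rfloor$. Theorem 3(a) applies with $j=L+1$ and $\theta=\rho_L^{L+1}$, for any sources with $\rho_{L+1}>0$.

The family has $m(s+1)d$ parameters. Whether an observation has a completion is decided by the vanishing of at most $m(d+1)^{s+1}$ minors, each of degree $O(s)$. A class with $a$ real parameters, defined by $c$ polynomial conditions of degree $D$, has VC dimension $O(a\log(2cD))$ (Goldberg & Jerrum, 1995). Hence $v=O(msd\,(s\log d+\log m))$. For fixed $s$, $m$, coverage and confidence, any class of VC dimension $V$ is then learnable from $O(V/\epsilon^2)+\tilde O(d/\epsilon)$ incomplete examples. The positions of the subspaces and the distribution on them are arbitrary.

## 7. Conclusion

On domains of order $k$, sources that cover every $k$ attributes identify finitely supported distributions. Covering every $2k$ attributes is necessary and sufficient for uniform learning on all such domains. One signed imputation per example then serves every bounded loss and every hypothesis class.

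The results assume countable attribute values, a known missingness mechanism, and exact structure in the domain. They do not cover noise added to every attribute, and we give no efficient algorithm for fitting an unknown domain. Two quantitative gaps remain. We do not know whether the factor $\binom b{2k}$ in Theorem 1(b) is necessary. For a class of two classifiers and permutation-invariant patterns, the worst-case sample size at constant accuracy lies between order $\rho_{2k}^{-1}$ and order $\rho_{2k}^{-2}$, and we have not determined it.
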